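# Lagrange Multipliers in the Control of Regularized Phase-Field Fracture: Singular Linearizations in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control, by square integrable boundary tractions, of the Euler–Lagrange system of a time-discrete phase-field fracture model with penalized irreversibility. For planar bodies, Neitzel, Wick, and Wollner proved existence of minimizers and, if the linearized state operator is injective, of Lagrange multipliers. We extend both results to three dimensions and weaken the injectivity hypothesis. A local minimizer has a multiplier unless the adjoint kernel contains a nonzero element whose displacement vanishes, and whose phase-field is nonnegative, on the control boundary. In three dimensions, the multiplier rule assumes a decay estimate for the undamaged elasticity operator. We verify it, among other cases, for homogeneous Lipschitz bodies that are smooth along the curve where the boundary condition changes. Finally, we construct a planar problem with smooth data whose unique global minimizer has no multiplier.

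**Key words.** optimal control, phase-field fracture, constraint qualification, abnormal multiplier, Kato class

**AMS subject classifications.** 49K20, 49J20, 35B65, 74R10

## 1. Introduction

This paper addresses necessary optimality conditions for steering a regularized fracture by boundary forces. The problem was introduced by Neitzel, Wick, and Wollner [19]. In two dimensions, they showed that minimizers exist and that the linearized state operator $\mathcal A$ is Fredholm. From this they derived a Karush–Kuhn–Tucker (KKT) system at every minimizer with $\ker\mathcal A=\{0\}$ [19, Theorem 6.1]. The fracture energy is not convex, so this hypothesis is a real restriction. It fails, for instance, at a limit load.

Subsequent work treated the limit in the penalty parameter [20], the discretization of the linearized problem [17], second order conditions [13], and the SQP method [14]; see also [12], and [7] for a viscous damage model. To our knowledge, all of this analysis is planar. In [12, 13, 14, 20] a viscous term is added, and singular linearizations are avoided by taking it large.

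For scalar semilinear equations with distributed control, singular linearizations can be handled by unique continuation; see Bonnans and Casas [4] and, recently, Vexler [21]. The latter paper also shows that active control bounds can prevent the existence of multipliers. In the fracture problem the control enters only one of the two equations, and only on the boundary. The Cauchy data needed for unique continuation are therefore incomplete.

We improve on [19, Theorem 6.1] as follows. The penalty parameter is finite throughout, and the viscosity may be zero.

1. Injectivity is replaced by a weaker condition (Theorem 6.2, Corollary 6.3). At each time step, only nonzero kernel elements $(z,\zeta)$ with $z=0$ and $\zeta\ge0$ on the control boundary need to be excluded. The linearized constraint is not assumed to be surjective.
2. The result holds in three dimensions, with the same control space and without smallness of the data. Here we need a decay estimate for linear elasticity in the undamaged body (Assumption 2.1). Proposition 2.3 verifies it for a class of domains with edges and vertices. Vertices on the Dirichlet–Neumann interface are not covered by that proposition.
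3. Some constraint qualification is indispensable. For an annulus with a smooth, nonconstant Young's modulus, we construct data for which the unique global minimizer violates the KKT system (Theorem 7.1).

The planar theory uses a $W^{1,p}$ estimate for the displacement with $p$ above the dimension. In three dimensions no such estimate can hold, because $L^2$ tractions embed into $W^{-1,p}$ only for $p\le3$. The De Giorgi argument used for scalar displacements in [3] does not apply to systems either. We show instead that the elastic energy density lies in the Kato class, cf. [1]. The reason is that the phase-field is a bounded potential, so at each point it can oscillate on only a bounded number of scales. Using subharmonicity to find good scales goes back at least to Caffarelli [5], and counting bad scales is familiar from Cheeger and Naber [6]. The sign condition on $\zeta$ comes from Arutyunov's index condition for abnormal problems [2], which we test with tractions localized near a boundary point.

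Sections 2 and 3 introduce the model and the optimization problem. Section 4 contains the regularity of states and the existence of minimizers. The linearization is analyzed in Section 5, and the optimality conditions follow in Section 6. Section 7 presents the counterexample.

## 2. The Regularized Fracture Model

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Its boundary is the disjoint union of a closed set $\Gamma_D$ and a set $\Gamma_N$, both of positive surface measure, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [11]. The elasticity tensor $\mathbb C$ is bounded and measurable, has the usual symmetries, and is uniformly positive definite on symmetric matrices. We write $e(v)$ for the symmetric gradient and set
$$H^1_D=\{v\in H^1(\Omega;\mathbb R^d): v|_{\Gamma_D}=0\},\qquad V=H^1_D\times H^1(\Omega),$$
$$Q=L^2(\Gamma_N;\mathbb R^d),\qquad Z=H^1(\Omega)\cap C(\overline\Omega).$$
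The $L^2$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, with a subscript if the set is not $\Omega$. Further, $\Omega_r(x)=\Omega\cap B_r(x)$. In Sections 2 to 4, generic constants $c$ do not depend on the control or the state.

We use two known facts.

**(F1)** There is $p\in(2,4]$ with the following property [15, Theorem 1.1, Proposition 1.2]. For every measurable $\xi:\Omega\to[\kappa,1]$ and $f\in W^{-1,p}_D=(W^{1,p'}_D)^*$, the solution $v\in H^1_D$ of $(\xi\mathbb Ce(v),e(\cdot))=f$ satisfies $\|v\|_{1,p}\le c\|f\|_{-1,p}$. Here $\kappa\in(0,1)$ is fixed, and $p,c$ do not depend on $\xi$.

**(F2)** For $a,b>0$, let $\mathcal G$ be the inverse of $-a\Delta+b$ with Neumann conditions. It preserves positivity and maps $L^s(\Omega)$ compactly into $Z$ for $s>d/2$. If $d=3$, its symmetric kernel satisfies, for some $\nu>0$,
$$c^{-1}\le|x-y|\,\mathcal G(x,y)\le c,\qquad |\mathcal G(x,y)-\mathcal G(x',y)|\le \frac{c\,|x-x'|^\nu}{|x-y|^{1+\nu}}\quad\text{if }2|x-x'|\le|x-y|.\tag{2.1}$$
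These are the classical De Giorgi–Nash–Moser and Green function estimates, cf. [16]. They hold up to the boundary by flattening and even reflection.

### 2.2. The State Equation

Fix $G_c,\varepsilon,\gamma>0$, $\kappa\in(0,1)$, and $\eta\ge0$. Put $a=G_c\varepsilon$, $b=G_c/\varepsilon$, and
$$g(t)=(1-\kappa)t^2+\kappa,\qquad \rho(t)=\gamma(t^+)^3+\eta t,\qquad W(u)=(1-\kappa)\,\mathbb Ce(u):e(u).$$
Let $\varphi^0\in H^1(\Omega)$ with $0\le\varphi^0\le1$. We call $\mathbf u=(u^i,\varphi^i)_{i=1}^M\in V^M$ a *state* for $q\in Q^M$ if each $\varphi^i$ is bounded and
$$\begin{aligned}(g(\varphi^i)\mathbb Ce(u^i),e(v))&=(q^i,v)_{\Gamma_N},\\ a(\nabla\varphi^i,\nabla\psi)+\big(b(\varphi^i-1)+\varphi^iW(u^i)+\rho(\varphi^i-\varphi^{i-1}),\psi\big)&=0\end{aligned}\tag{EL}$$
for $i=1,\dots,M$, all $v\in H^1_D$, and all $\psi\in H^1\cap L^\infty$. By Lemma 4.2 and Theorem 4.5, all $\psi\in H^1$ are then admissible. For $d=2$ and $\eta=0$ this is the system of [19], whose solutions have bounded phase-fields by [19, Corollary 4.2]. The case $\eta>0$ is the viscous model of [20].

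### 2.3. The Assumption in Three Dimensions

For $\xi$ as in (F1), we say that $v\in H^1_D$ is *$\xi$-harmonic* in an open set $O\subset\mathbb R^d$ if $(\xi\mathbb Ce(v),e(w))=0$ for all $w\in H^1_D$ whose support is a compact subset of $O$. The following is assumed from Section 3 on. It involves only $\Omega$, $\Gamma_D$, and $\mathbb C$.

**Assumption 2.1.** *If $d=3$, there are $\sigma,c>0$ such that*
$$\|\nabla v\|_{\Omega_r(x)}\le c\,(r/R)^{1/2+\sigma}\|\nabla v\|_{\Omega_R(x)}\tag{2.2}$$
*whenever $x\in\overline\Omega$, $0<r\le R$, and $v$ is $1$-harmonic in $B_R(x)$.*

It suffices to check estimates of this form for small $R$ and small $r/R$, since $v=0$ if $R>\operatorname{diam}\Omega$.

**Lemma 2.2.** *Let $d=3$. There are $\Lambda\ge2$ and $R_0,c>0$, independent of $\xi$, such that every $v$ which is $\xi$-harmonic in $B_R(x)$, with $x\in\overline\Omega$ and $R\le R_0$, satisfies*
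$$\|\nabla v\|_{L^p(\Omega_{R/\Lambda}(x))}\le cR^{3/p-3/2}\|\nabla v\|_{\Omega_R(x)}.$$

*Proof.* Let $B=B_{2R/\Lambda}(x)$. For large $\Lambda$, the Sobolev–Poincaré inequality in Gröger's charts gives $v_0\in\mathbb R^3$ with $\|v-v_0\|_{L^6(\Omega\cap B)}\le c\|\nabla v\|_{\Omega_R(x)}$, where $v_0=0$ if $B$ meets $\Gamma_D$. Take $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B_{R/\Lambda}(x)$ and $|\nabla\chi|\le c/R$. Then
$$(\xi\mathbb Ce(\chi(v-v_0)),e(w))=(\xi\mathbb C[(v-v_0)\otimes\nabla\chi],e(w))-(\xi\mathbb Ce(v),w\otimes\nabla\chi).$$
By the Hölder and Sobolev inequalities, the right side is at most $cR^{3/p-3/2}\|\nabla v\|_{\Omega_R(x)}\|w\|_{1,p'}$. Now apply (F1). ∎

**Proposition 2.3.** *Let $d=3$. Assumption 2.1 holds if every point of $\overline\Omega$ has an open neighborhood $O$ with one of the following properties.*

1. *There is a bi-Lipschitz map $\Psi$ of $(-1,1)^3$ onto $O$ such that $\Psi^{-1}(\Omega\cap O)$ and $\Psi^{-1}(\Gamma_D\cap O)$ are products of planar sets with $(-1,1)$. Moreover, $D\Psi$ and $\mathbb C\circ\Psi$ are Lipschitz in $y_3$, uniformly in $(y_1,y_2)$.*
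2. *The tensor $\mathbb C$ is constant on $\Omega\cap O$, and $O$ meets at most one of $\Gamma_D$ and $\Gamma_N$.*

*Proof.* By compactness, we may assume that $B_R(x)$ is a small ball in one such $O$. Put $N=\|\nabla v\|_{\Omega_R(x)}$.

1\. Let $K$ be a cube centered at $\Psi^{-1}(x)$, of side comparable to $R$, with $\Psi(2K)\subset B_{R/\Lambda}(x)$. Integrals below are restricted to $\Psi^{-1}(\Omega)$. The function $\tilde v=v\circ\Psi$ solves a system whose coefficients are bounded and Lipschitz in $y_3$. By Korn's inequality, its bilinear form is coercive on compactly supported test functions. Translations in $y_3$ preserve the boundary conditions, so difference quotients give $\|\partial_3\nabla\tilde v\|_K\le cN/R$.

Let $T\subset K$ be the tube of full height over a central disc $D$ of radius $cr$. Lemma 2.2 and Hölder's inequality give $\|\nabla\tilde v\|_T\le c(r/R)^{1-2/p}N$. On every cross-section of $T$, therefore,
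$$\int_D|\nabla\tilde v|^2\le cR^{-1}\|\nabla\tilde v\|_T^2+2\|\nabla\tilde v\|_T\|\partial_3\nabla\tilde v\|_T\le cR^{-1}(r/R)^{1-2/p}N^2.$$
Integration over an interval of length $cr$ yields (2.2) with $\sigma=1/2-1/p$.

2\. We follow the method of [8]. Let $D$ be a bounded Lipschitz domain, and let $F^*$ denote the nontangential maximal function of $F$. For solutions of the homogeneous elasticity system in $D$, [9, Theorems 1.1 and 2.3] bound $\|(\nabla v)^*\|_{\partial D}$ by the $H^1(\partial D)$ norm of the trace. After subtracting a rigid motion, they also bound it by the $L^2(\partial D)$ norm of the traction. The constants depend only on $\mathbb C$ and the Lipschitz character of $D$. Moreover, $\|F\|_{L^3(D)}\le c\|F^*\|_{\partial D}$, since $|\{|F|>t\}|\le c\,\mathcal H^2(\{F^*>t\})^{3/2}$.

Write $\Omega=\{y_3>f(y')\}$ near a boundary point $\hat x$, and set
$$D_t=\{y:\ |y'-\hat x'|<t,\ 0<y_3-f(y')<t\}.$$
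If $D_{2s}\Subset B_R(x)$, the coarea formula gives $t\in(s,2s)$ for which the traction (near $\Gamma_N$) or the tangential gradient (near $\Gamma_D$) of $v$ has $L^2(\partial D_t)$ norm at most $cs^{-1/2}\|\nabla v\|_{D_{2s}}$. After scaling, we obtain a constant matrix $S$ with
$$\|\nabla v-S\|_{L^3(D_s)}\le cs^{-1/2}\|\nabla v\|_{D_{2s}}.$$
Averaging over $D_s$ bounds $S$, so the estimate also holds with $S=0$. Interior balls satisfy the same reverse Hölder inequality. Gehring's lemma [10, Chapter V] raises the exponent $3$ to some $p_1>3$, and (2.2) follows with $\sigma=1-3/p_1$. ∎

Examples are a homogeneous circular cylinder clamped at its base, and a homogeneous Lipschitz polyhedron clamped on a smoothly bounded patch inside a face. Smooth bodies with a smooth interface and Lipschitz $\mathbb C$ are covered as well.

## 3. The Optimization Problem

Given $\alpha>0$ and $u_d\in L^2(\Omega;\mathbb R^d)^M$, we consider
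$$\min\ J(q,\mathbf u)=\frac12\sum_{i=1}^M\|u^i-u_d^i\|^2+\frac\alpha2\sum_{i=1}^M\|q^i\|_{\Gamma_N}^2\quad\text{s.t. }\mathbf u\text{ is a state for }q.\tag{NLP}$$
Uniqueness of the state is not assumed. Local minimizers are understood in the norm of $Q^M\times V^M$.

## 4. Regularity of States and Existence of Solutions

We first estimate arbitrary solutions of (EL), and then turn to (NLP).

### 4.1. The System (EL)

**Lemma 4.1.** *Every state satisfies $0\le\varphi^i\le1$, $\|\varphi^i\|_{1,2}\le c$, and $\|u^i\|_{1,2}\le c\|q^i\|_{\Gamma_N}$.*

*Proof.* We argue as in [19, Lemma 4.1], by induction on $i$. Testing the second equation with $(\varphi^i-1)^+$ or $\min(\varphi^i,0)$ produces only nonnegative terms, so both functions vanish. The norm bounds follow by testing with $\varphi^i$ and $u^i$. ∎

For $d=2$, let $Y=L^p(\Omega)$. For $d=3$, let $Y$ be the closure of $L^\infty(\Omega)$ in the norm
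$$\|F\|_Y^2=\sup_{x\in\overline\Omega}\int_\Omega\frac{|F(y)|^2}{|x-y|}\,dy.$$
In this case, truncation shows that $F\in L^2$ belongs to $Y$ if and only if
$$\lim_{r\to0}\ \sup_{x\in\overline\Omega}\int_{\Omega_r(x)}\frac{|F(y)|^2}{|x-y|}\,dy=0.\tag{4.1}$$
In both dimensions, $L^4\subset Y\subset L^2$ continuously, and $\|\psi F\|_Y\le\|\psi\|_\infty\|F\|_Y$. Matrix fields are treated componentwise.

**Lemma 4.2.** *For $F,F'\in Y$ and $\psi\in H^1(\Omega)$,*
$$\|\psi F\|\le c\|F\|_Y\|\psi\|_{1,2},\qquad\|\mathcal G(FF')\|_Z\le c\|F\|_Y\|F'\|_Y.$$
*For fixed $F\in Y$, the map $\psi\mapsto\psi F$ is compact from $H^1$ to $L^2$ and from $Z$ to $Y$. The map $F'\mapsto\mathcal G(FF')$ is compact from $Y$ to $Z$.*

*Proof.* For $d=2$, the estimates follow from Sobolev's embedding and (F2). For $d=3$, density allows us to take $F,F'$ bounded. For $f\in L^2$, the symmetry and positivity of the kernel give
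$$(Ff,\mathcal G(Ff))\le\iint\mathcal G(x,y)\,F(y)^2f(x)^2\,dy\,dx\le c\|F\|_Y^2\|f\|^2.$$
Thus $\|Ff\|_{(H^1)^*}\le c\|F\|_Y\|f\|$. Duality gives the first estimate, and $f=F'$ gives the $H^1$ part of the second. The uniform part follows from (2.1) and the Cauchy–Schwarz inequality.

For bounded $F$, the three maps are compact by the compact embedding $H^1\subset L^4$ and by (F2) with $s=2$. For general $F$, they are norm limits of such maps. ∎

The next two lemmas concern $d=3$. Let $\varphi=\varphi^i$ belong to any state, and define
$$\omega(x,r)=r^{-3}\min_{m\in[0,1]}\int_{\Omega_r(x)}|\varphi-m|.$$

**Lemma 4.3.** *For $\theta\in(0,1)$, $x\in\overline\Omega$, and $R>0$, we have $\sum_{k\ge0}\omega(x,\theta^kR)\le c_\theta$.*

*Proof.* The function $\mu=\varphi W(u^i)+\rho(\varphi-\varphi^{i-1})+\eta$ is integrable and nonnegative. Testing (EL) with $\mathcal Gf$, $f\in L^\infty$, shows that
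$$\varphi=1+\eta/b-\mathcal G\mu\quad\text{a.e.}\tag{4.2}$$
Since $\varphi\ge0$, the lower bound in (2.1) and Fatou's lemma give
$$\int_\Omega\frac{\mu(y)}{|x-y|}\,dy\le c\qquad\text{for every }x\in\overline\Omega.\tag{4.3}$$
On $\Omega_r(x)$, compare $\varphi$ with the constant $1+\eta/b-\int_{|x-y|>2r}\mathcal G(x,y)\mu(y)\,dy$. Projecting this constant onto $[0,1]$ does not increase the difference. We use the upper bound in (2.1) for $|x-y|\le2r$ and the Hölder bound otherwise, and find
$$\omega(x,r)\le c\int_\Omega\min\{r^{-1},\,r^\nu|x-y|^{-1-\nu}\}\,\mu(y)\,dy.$$
The sum of the minimum over $r=\theta^kR$ is at most $c_\theta/|x-y|$, so (4.3) finishes the proof. ∎

**Lemma 4.4.** *Estimate (2.2) holds for $g(\varphi)$-harmonic functions, with $\sigma/2$ in place of $\sigma$.*

*Proof.* Let $v$ be $g(\varphi)$-harmonic in $B_R(x)$, $R\le R_0$, and put $N(t)=\|\nabla v\|_{\Omega_t(x)}$. For $t\le R$, let $m$ attain $\omega(x,t)$. In the closure of the subspace of $H^1_D$ of functions supported in $B_{t/\Lambda}(x)$, solve
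$$(g(m)\mathbb Ce(w),e(\cdot))=((g(m)-g(\varphi))\mathbb Ce(v),e(\cdot)).$$
Then $v-w$ is $1$-harmonic in $B_{t/\Lambda}(x)$. Korn's inequality, Lemma 2.2, and $|\varphi-m|\le1$ give
$$\|\nabla w\|\le c\|(\varphi-m)\nabla v\|_{\Omega_{t/\Lambda}(x)}\le c\,\omega(x,t)^{1/2-1/p}N(t).$$
By Assumption 2.1, there is $c_1$ such that for all $\theta\le1/\Lambda$
$$N(\theta t)\le c_1\big(\theta^{1/2+\sigma}+\omega(x,t)^{1/2-1/p}\big)N(t).$$
Fix $\theta$ with $c_1\theta^{\sigma/2}\le1/2$. Call $k$ bad if $c_1\omega(x,\theta^kR)^{1/2-1/p}>\frac12\theta^{(1+\sigma)/2}$. By Lemma 4.3, the number of bad indices is bounded by some $n_0$ independent of $x$, $R$, and the state. At a bad index we use only $N(\theta t)\le N(t)$. Hence $N(\theta^kR)\le\theta^{(k-n_0)(1+\sigma)/2}N(R)$ for all $k$, which implies the claim. ∎

**Theorem 4.5.** *Let $d=2$, or let $d=3$ and Assumption 2.1 hold. Let $\mathbf u$ be a state for $q$, and $1\le i\le M$.*

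1. *For $F\in Y$ and $f\in Q$, the solution $v\in H^1_D$ of*
$$(g(\varphi^i)\mathbb Ce(v),e(w))=(F,e(w))+(f,w)_{\Gamma_N}\qquad\forall w\in H^1_D$$
*satisfies $\nabla v\in Y$ and $\|\nabla v\|_Y\le c(\|F\|_Y+\|f\|_{\Gamma_N})$.*
2. *We have $\nabla u^i\in Y$, $\|\nabla u^i\|_Y\le c\|q^i\|_{\Gamma_N}$, $\varphi^i\in Z$, and $\min_{\overline\Omega}\varphi^i>0$.*

*Proof.* 1. For $d=2$, this is (F1), since $p\le4$. For $d=3$, fix $x\in\overline\Omega$, let $r_k=2^{1-k}\operatorname{diam}\Omega$ and $B_k=B_{r_k}(x)$ for $k\ge0$, and write
$$[F]_k=r_k^{-1/2}\|F\|_{\Omega\cap B_k},\qquad[f]_k=r_k^{-1/2}\|f\|_{L^{4/3}(\Gamma_N\cap B_k)}.$$
For every $K\ge0$,
$$\sum_{k\ge K}[F]_k^2\simeq\int_{\Omega\cap B_K}\frac{|F(y)|^2}{|x-y|}\,dy,\qquad\sum_{k\ge K}[f]_k^2\le c\|f\|^2_{\Gamma_N\cap B_K}.\tag{4.4}$$
The first relation follows by summing a geometric series. For the second, let $t_j=\|f\|_{\Gamma_N\cap(B_j\setminus B_{j+1})}$. Hölder's inequality gives $[f]_k\le c\sum_{j\ge k}2^{-(j-k)/2}t_j$, and Young's convolution inequality applies.

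Fix $k$, and split the data into their parts on $B_k$ and on the shells $B_j\setminus B_{j+1}$, $j<k$. Let $v_k$ and $v_j$ be the corresponding solutions. The trace embedding $H^1(\Omega)\to L^4(\partial\Omega)$ gives $\|\nabla v_j\|\le cr_j^{1/2}([F]_j+[f]_j)$ for $j\le k$. For $j<k$, the function $v_j$ is $g(\varphi^i)$-harmonic in $B_{j+1}$. Lemma 4.4 therefore yields
$$[\nabla v]_k\le c\sum_{j\le k}2^{-\sigma(k-j)/2}([F]_j+[f]_j).$$
Splitting this sum at $j=K$, and using Young's inequality and (4.4), we obtain
$$\sum_{k\ge2K}[\nabla v]_k^2\le c\,2^{-\sigma K}(\|F\|_Y^2+\|f\|_{\Gamma_N}^2)+c\sum_{j\ge K}([F]_j^2+[f]_j^2).$$
The case $K=0$ is the norm estimate. As $K\to\infty$, the right side tends to zero uniformly in $x$, so $\nabla v$ satisfies (4.1).

2\. The statements on $u^i$ are the case $F=0$. Formula (4.2) holds in both dimensions, and with Lemma 4.2 it gives $\varphi^i\in Z$.

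For $t>0$, put $w=\log(\varphi^i+t)$ and test (EL) with $\psi e^{-w}$, where $0\le\psi\in Z$. Since $\rho(\varphi^i-\varphi^{i-1})\le(\gamma+\eta)\varphi^i$ and $w+e^{-w}\ge1$, we get
$$a(\nabla w,\nabla\psi)+b(w,\psi)\ge-(W(u^i)+\gamma+\eta,\psi).$$
Hence $w\ge-\mathcal G(W(u^i)+\gamma+\eta)$. The right side is bounded and independent of $t$, and we let $t\to0$. ∎

### 4.2. The Problem (NLP)

This subsection does not use Assumption 2.1.

**Lemma 4.6.** *Let $q_n\rightharpoonup q$ in $Q^M$, and let $\mathbf u_n$ be a state for $q_n$. Then a subsequence of $\mathbf u_n$ converges strongly in $V^M$ to a state for $q$.*

*Proof.* By Lemma 4.1, we may assume $\mathbf u_n\rightharpoonup\mathbf u$ and $\varphi_n^i\to\varphi^i$ a.e. The first equation of (EL) passes to the limit. Omitting $i$ and writing $w_n=u_n-u$, we have
$$(g(\varphi_n)\mathbb Ce(w_n),e(w_n))=(q_n-q,w_n)_{\Gamma_N}+((g(\varphi)-g(\varphi_n))\mathbb Ce(u),e(w_n)).$$
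The right side tends to zero by compactness of the trace and dominated convergence. Thus $u_n\to u$ in $H^1_D$ and $W(u_n)\to W(u)$ in $L^1$, so the second equation passes to the limit. Testing the equation for $\varphi_n$ with $\varphi_n-\varphi$ shows $\varphi_n\to\varphi$ in $H^1$. ∎

**Theorem 4.7.** *For $d\in\{2,3\}$, problem (NLP) has a global minimizer.*

*Proof.* For $q=0$, take $u^i=0$. The remaining equations are Euler–Lagrange equations of convex coercive functionals, and their solutions lie in $[0,1]$ by the tests of Lemma 4.1. Hence the feasible set is nonempty. The controls of a minimizing sequence are bounded, so Lemma 4.6 and weak lower semicontinuity of $J$ give a minimizer. ∎

## 5. The Linearized Problem

Fix a feasible pair $(\bar q,\bar{\mathbf u})$ and introduce the Banach space
$$X=\{(v,\psi)\in V:\nabla v\in Y,\ \psi\in Z\},\qquad\|(v,\psi)\|_X=\|\nabla v\|_Y+\|\psi\|_Z.$$
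All states lie in $X^M$ by Theorem 4.5. Moreover, $X$ is dense in $V$. For the displacement, this follows by approximating $g(\bar\varphi^1)\mathbb Ce(v)$ in $L^2$ by bounded fields and applying part 1 of that theorem.

Write (EL) as $\mathcal R(\mathbf u)=\mathcal Bq$. For $\mathbf h=(v^i,\psi^i)_i$ and $\mathbf z=(z^i,\zeta^i)_i$, the control operator is $\langle\mathcal Bq,\mathbf z\rangle=\sum_i(q^i,z^i)_{\Gamma_N}$. Define an isomorphism $\mathcal D:V^M\to(V^*)^M$ by
$$\langle\mathcal D\mathbf h,\mathbf z\rangle=\sum_i\big[(g(\bar\varphi^i)\mathbb Ce(v^i),e(z^i))+a(\nabla\psi^i,\nabla\zeta^i)+b(\psi^i,\zeta^i)\big].$$
By Lemma 4.2 and Theorem 4.5, the map
$$\mathcal F:Q^M\times X^M\to X^M,\qquad\mathcal F(q,\mathbf u)=\mathcal D^{-1}(\mathcal R(\mathbf u)-\mathcal Bq),$$
is composed of bounded multilinear maps and the superposition operator of $\rho\in C^2(\mathbb R)$ on $L^\infty$. It is therefore of class $C^2$, and its zeros are the feasible pairs.

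With $\psi^0=0$, the derivative $\mathcal A=\mathcal R'(\bar{\mathbf u})$ is given by
$$\langle\mathcal A\mathbf h,\mathbf z\rangle=\sum_i\big[\langle A_i(v^i,\psi^i),(z^i,\zeta^i)\rangle-(\rho'(\bar\varphi^i-\bar\varphi^{i-1})\psi^{i-1},\zeta^i)\big].$$
Its symmetric diagonal blocks are
$$\begin{aligned}\langle A_i(v,\psi),(z,\zeta)\rangle={}&(g(\bar\varphi^i)\mathbb Ce(v),e(z))+(g'(\bar\varphi^i)\mathbb Ce(\bar u^i),\psi e(z)+\zeta e(v))\\&+a(\nabla\psi,\nabla\zeta)+\big((b+W(\bar u^i)+\rho'(\bar\varphi^i-\bar\varphi^{i-1}))\psi,\zeta\big).\end{aligned}$$

**Lemma 5.1.** *The operator $\mathcal A$ is bounded from $V^M$ to $(V^*)^M$. Both $\mathcal D^{-1}\mathcal A-I$ and $\mathcal D^{-1}\mathcal A^*-I$ are compact on $V^M$ and on $X^M$. The operators $\mathcal A$ and $A_i:V\to V^*$ are Fredholm of index zero.*

*Proof.* On $V^M$, each term of $\mathcal A-\mathcal D$ factors through a map $\psi\mapsto\psi F$ from $H^1$ to $L^2$ with $F\in Y$, or through its adjoint. These maps are compact by Lemma 4.2.

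On $X^M$, the displacement components of $\mathcal D^{-1}(\mathcal A-\mathcal D)$ factor through $\psi\mapsto\psi F$ from $Z$ to $Y$, followed by the solution operator of Theorem 4.5. The phase-field components are sums of terms $\mathcal G(FF')$, where $F\in Y$ is fixed and $F'\in Y$ depends linearly and boundedly on $\mathbf h$. Again Lemma 4.2 applies. The adjoint has the same structure. ∎

**Lemma 5.2.** *We have $\ker\mathcal A^*\subset X^M$. If $\ell\in(X^M)^*$ and $\ell\circ\mathcal D^{-1}\mathcal A$ is continuous in the norm of $V^M$, then $\ell=\langle\mathcal D\,\cdot\,,\mathbf z\rangle$ for some $\mathbf z\in V^M$.*

*Proof.* Let $T$ be $\mathcal D^{-1}\mathcal A$ or $\mathcal D^{-1}\mathcal A^*$, and let $n_X\le n_V$ be the dimensions of its kernels in $X^M$ and $V^M$. The annihilators of $T(X^M)$ in $(X^M)^*$ and of $T(V^M)$ in $(V^M)^*$ have dimensions $n_X$ and $n_V$. By density, restriction maps the second injectively into the first. Hence $n_X=n_V$, the kernels coincide, and so do the annihilators. This proves the first claim.

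Now let $T=\mathcal D^{-1}\mathcal A$. The extension of $\ell\circ T$ to $V^M$ vanishes on $\ker T\subset X^M$, so it equals $\ell'\circ T$ for some $\ell'\in(V^M)^*$. Then $\ell-\ell'$ annihilates $T(X^M)$, and thus also extends to $V^M$. ∎

For $\mathbf z\in X^M$, the quadratic form $\mathcal Q_{\mathbf z}(\mathbf h)=\langle\mathcal R''(\bar{\mathbf u})[\mathbf h,\mathbf h],\mathbf z\rangle$ equals
$$\begin{aligned}\sum_i\int_\Omega\Big[\,&g'(\bar\varphi^i)\zeta^i\,\mathbb Ce(v^i):e(v^i)+2g'(\bar\varphi^i)\psi^i\,\mathbb Ce(z^i):e(v^i)\\&+2(1-\kappa)\psi^i\,\mathbb Ce(\bar u^i):\big(\psi^ie(z^i)+2\zeta^ie(v^i)\big)+\rho''(\bar\varphi^i-\bar\varphi^{i-1})(\psi^i-\psi^{i-1})^2\zeta^i\Big].\end{aligned}\tag{5.1}$$
By Lemma 4.2 it is continuous on $V^M$, and all terms except the first tend to zero along weakly null sequences.

## 6. First Order Necessary Conditions for (NLP)

The following lemma is a special case of Arutyunov's index condition [2, Chapter 1]. We include the short penalty proof.

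**Lemma 6.1.** *Let $N$ be a Banach space, and let $f:N\to\mathbb R$ and $\Phi:N\to\mathbb R^m$ be $C^2$ near $0$, with $\Phi(0)=0$, $\Phi'(0)=0$, and $f'(0)\ne0$. Suppose $0$ minimizes $f$ locally on $\{\Phi=0\}$. Then there is $\lambda\in\mathbb R^m\setminus\{0\}$ such that $\lambda\cdot\Phi''(0)$ is nonnegative on a subspace of codimension at most $m$.*

*Proof.* Clearly $m\ge1$. A quadratic form is nonnegative on the complement, orthogonal with respect to the form, of a maximal negative definite subspace of finite dimension. So if the claim fails, each unit vector $\lambda$ has an $(m+1)$-dimensional subspace $N_\lambda$ on which $\lambda\cdot\Phi''(0)$ is negative definite. By compactness of the sphere, finitely many such subspaces suffice. Choose a finite-dimensional Euclidean space $N_0\subset N$ that contains them and on which $f'(0)\neq0$.

Let $y_n$ minimize $f(y)+|y|^2+\frac n2|\Phi(y)|^2$ over a small closed ball in $N_0$. Every accumulation point $y$ satisfies $\Phi(y)=0$ and $f(y)+|y|^2\le f(0)$, so $y_n\to0$. Put $\lambda_n=n\Phi(y_n)$. Stationarity, $\Phi'(y_n)\to0$, and $f'(0)|_{N_0}\ne0$ force $|\lambda_n|\to\infty$. Pass to a subsequence with $\lambda_n/|\lambda_n|\to\lambda$, and choose unit vectors $h_n\in N_\lambda\cap\ker\Phi'(y_n)$. The second order condition at $y_n$ reads
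$$f''(y_n)[h_n,h_n]+2+\lambda_n\cdot\Phi''(y_n)[h_n,h_n]\ge0.$$
Dividing by $|\lambda_n|$ and passing to the limit contradicts the choice of $N_\lambda$. ∎

**Theorem 6.2.** *Let $d=2$, or let $d=3$ and Assumption 2.1 hold. At every local minimizer $(\bar q,\bar{\mathbf u})$ of (NLP), at least one of the following is true.*

1. *There is $\bar{\mathbf z}=(\bar z^i,\bar\zeta^i)_i\in V^M$ such that*
$$\begin{aligned}\langle\mathcal A^*\bar{\mathbf z},\mathbf h\rangle&=\sum_{i=1}^M(\bar u^i-u_d^i,v^i)&&\forall\,\mathbf h=(v^i,\psi^i)_i\in V^M,\\ \alpha\bar q^i+\bar z^i&=0&&\text{on }\Gamma_N,\ i=1,\dots,M.\end{aligned}\tag{KKT}$$
2. *There is a nonzero $\mathbf z=(z^i,\zeta^i)_i\in X^M$ such that*
$$\mathcal A^*\mathbf z=0,\qquad z^i=0\ \text{ and }\ \zeta^i\ge0\ \text{ on }\Gamma_N,\quad i=1,\dots,M.$$

*Proof.* Write $\bar x=(\bar q,\bar{\mathbf u})$ and
$$N=\ker\mathcal F'(\bar x)=\{(\delta q,\mathbf h)\in Q^M\times X^M:\mathcal A\mathbf h=\mathcal B\,\delta q\}.$$
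By Lemma 5.1, the range of $\mathcal F'(\bar x)$ is closed and has finite codimension $m$. By Lemma 5.2, its annihilator consists of the functionals $\langle\mathcal D\,\cdot\,,\mathbf z\rangle$ with $\mathbf z$ in
$$\mathcal M=\{\mathbf z\in\ker\mathcal A^*: z^i=0\text{ on }\Gamma_N\text{ for all }i\}\subset X^M.$$

*Step 1: the case $J'(\bar x)|_N=0$.* The closed range theorem gives $J'(\bar x)=\ell\circ\mathcal F'(\bar x)$ with $\ell\in(X^M)^*$. By Lemma 5.2, $\ell=\langle\mathcal D\,\cdot\,,\bar{\mathbf z}\rangle$ with $\bar{\mathbf z}\in V^M$. The state and control components of this identity are (KKT). From now on, assume $J'(\bar x)|_N\ne0$.

*Step 2: reduction to $m$ constraints.* Let $\Pi$ be a bounded projection of $X^M$ onto the range of $\mathcal F'(\bar x)$. Since $\mathcal D^{-1}\mathcal A$ is Fredholm on $X^M$, the operator $\mathcal F'(\bar x)$ has a bounded right inverse $S$ on its range. For small $y\in N$, we solve $\Pi\mathcal F(\bar x+y+Sw)=0$ for $w$ in this range by the implicit function theorem. This gives a $C^2$ map $x(y)=\bar x+y+o(\|y\|)$ with $\Pi\mathcal F(x(y))=0$.

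For a basis $\mathbf z_1,\dots,\mathbf z_m$ of $\mathcal M$, set
$$f(y)=J(x(y)),\qquad\Phi_j(y)=\langle\mathcal D\mathcal F(x(y)),\mathbf z_j\rangle.$$
If $\Phi(y)=0$, then $x(y)$ is feasible. Since $\mathbf z_j$ annihilates the range, $\Phi'(0)=0$ and $\Phi_j''(0)[y,y]=\mathcal Q_{\mathbf z_j}(\mathbf h)$ for $y=(\delta q,\mathbf h)$. Lemma 6.1 provides $\mathbf z\in\mathcal M\setminus\{0\}$ and a subspace $N_1\subset N$ of finite codimension with
$$\mathcal Q_{\mathbf z}(\mathbf h)\ge0\qquad\text{for all }(\delta q,\mathbf h)\in N_1.\tag{6.1}$$

*Step 3: the sign of $\zeta^i$.* Suppose $\zeta^i(x_0)<0$ for some $i$ and $x_0\in\Gamma_N$. The functions $\zeta^i$ and $\bar\varphi^i$ are continuous, and $\bar\varphi^i>0$. Hence $g'(\bar\varphi^i)\zeta^i\le-c_0<0$ on some $\Omega_{3r}(x_0)$.

Consider the elements of $N_1$ for which $\delta q^j=0$ for $j\ne i$ and $\delta q^i$ vanishes outside $B_r(x_0)$. They form an infinite-dimensional space, because solvability of $\mathcal A\mathbf h=\mathcal B\,\delta q$ in $X^M$ and membership in $N_1$ impose only finitely many linear conditions. Since $\mathcal B$ is injective, $\mathbf h$ determines $\delta q$. We can therefore choose such elements $(\delta q_n,\mathbf h_n)$ with $\mathbf h_n$ orthonormal in $V^M$.

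Then $\mathbf h_n\rightharpoonup0$, and Lemma 5.1 gives $\mathbf h_n-\mathcal D^{-1}\mathcal B\,\delta q_n\to0$ in $V^M$. The only nonzero component of $\mathcal D^{-1}\mathcal B\,\delta q_n$ is its $i$-th displacement $\hat v_n$. Thus $\hat v_n\rightharpoonup0$ and $\|\hat v_n\|_{1,2}\to1$.

Let $\chi$ be smooth, with $\chi=0$ on $B_{2r}(x_0)$ and $\chi=1$ outside $B_{3r}(x_0)$. Testing the equation for $\hat v_n$ with $\chi^2\hat v_n$ gives $\|\chi e(\hat v_n)\|\le c\|\hat v_n\|\to0$. By (5.1) and Korn's inequality,
$$\limsup_{n\to\infty}\mathcal Q_{\mathbf z}(\mathbf h_n)=\limsup_{n\to\infty}\int_{\Omega_{3r}(x_0)}g'(\bar\varphi^i)\zeta^i\,\mathbb Ce(\hat v_n):e(\hat v_n)<0.$$
This contradicts (6.1), so the second alternative holds. ∎

**Corollary 6.3.** *In the setting of Theorem 6.2, system (KKT) has a solution provided that, for $i=1,\dots,M$,*
$$(z,\zeta)\in\ker A_i,\quad z=0\text{ and }\zeta\ge0\text{ on }\Gamma_N\quad\Longrightarrow\quad(z,\zeta)=0.\tag{CQ}$$

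*Proof.* Suppose the second alternative holds, and let $i$ be the largest index with $(z^i,\zeta^i)\ne0$. The $i$-th row of $\mathcal A^*\mathbf z=0$ is $A_i(z^i,\zeta^i)=0$, contrary to (CQ). ∎

**Remark 6.4.** The operator $\mathcal A$ is block triangular with diagonal blocks of index zero. Hence $\ker\mathcal A=\{0\}$ implies $\ker A_i=\{0\}$ for all $i$, and Corollary 6.3 contains [19, Theorem 6.1]. The Zowe–Kurcyusz condition [22] amounts to $\mathcal M=\{0\}$. Theorem 6.2 also gives (KKT) when $\mathcal M\neq\{0\}$, as long as the phase-field of every nonzero element of $\mathcal M$ takes both signs on $\Gamma_N\times\{1,\dots,M\}$. We do not claim that (CQ) is necessary for (KKT).

## 7. A Minimizer without a Lagrange Multiplier

We now show that the second alternative cannot be deleted from Theorem 6.2, even in the setting of [19]. In polar coordinates $(r,\vartheta)$, let
$$\Omega=\{1<r<2\},\qquad\Gamma_D=\{r=1\},\qquad\Gamma_N=\{r=2\},\qquad M=1,\qquad\eta=0.$$

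**Theorem 7.1.** *Let $0<\kappa<1/5$. There are parameters $\varepsilon\in(0,1)$ and $G_c,\gamma>0$, a tensor $\mathbb C=E(r)\,\mathrm{Id}$ with smooth $E>0$, a smooth $\varphi^0$ with values in $(0,1)$, and a smooth $u_d$ with the following property. For all sufficiently small $\alpha>0$, problem (NLP) has a unique global minimizer, and (KKT) has no solution at this minimizer.*

*Proof.* We take $G_c=1/\varepsilon$, so that $a=1$ and $b=\varepsilon^{-2}$.

*Step 1: torsion fields.* Let $S=e_r\otimes e_\vartheta+e_\vartheta\otimes e_r$. A torsion field is a field $rf(r)e_\vartheta$ with $f(1)=0$. Its strain is $\frac12rf'S$, so every radial multiple of $S$ is the strain of exactly one torsion field.

Given smooth radial functions $\varphi$ and $W>0$, put
$$E=\frac{2(1-\kappa)}{W\,g(\varphi)^2\,r^4},$$
and let $u$ be the torsion field with $g(\varphi)Ee(u)=r^{-2}S$. Then $W(u)=W$. Since $r^{-2}S$ is divergence free, $u$ solves the first equation of (EL) with $q=e_\vartheta/4$.

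For radial $\psi$ and $t\in\mathbb R$, let $v$ be the torsion field with $e(v)=(t-\psi g'(\varphi)/g(\varphi))\,e(u)$. The linearized stress is then $tr^{-2}S$. Consequently, $\mathcal A(v,\psi)=t\mathcal Bq$ holds if and only if
$$-\Delta\psi+P\psi=-2t\varphi W\quad\text{in }\Omega,\qquad\partial_n\psi=0\quad\text{on }\partial\Omega,\tag{7.1}$$
where
$$P=b+(1-4\beta(\varphi))W+\rho'(\varphi-\varphi^0),\qquad\beta(\varphi)=(1-\kappa)\varphi^2/g(\varphi).$$
For $t=0$ we have $(q,v)_{\Gamma_N}=(g(\varphi)Ee(u),e(v))=-2(\varphi W,\psi)$. In that case, $v$ vanishes on $\Gamma_N$ exactly when $(\varphi W,\psi)=0$.

*Step 2: choice of the data.* Let $k^2$ be the first positive radial Neumann eigenvalue of $-\Delta$, with eigenfunction $\zeta_0$ and $\|\zeta_0\|=1$. Then $\int\zeta_0=0$. By Sturm's theorem, we may assume $\zeta_0<0$ on $[1,r_0)$ and $\zeta_0>0$ on $(r_0,2]$ for some $r_0$. Put
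$$\beta_0=\beta(\tfrac12)=\frac{1-\kappa}{1+3\kappa}\in(\tfrac12,1),\qquad b_0=\frac{k^2}{4\beta_0-2}.$$
Comparing Rayleigh quotients gives $k^2\ge\pi^2/2$, so $b_0>1$.

Fix a nonzero $w\in C_c^\infty(r_0,2)$ with $w\ge0$. For $(b,s,\delta)$ near $(b_0,0,0)$, define
$$\varphi=\tfrac12+s\zeta_0,\qquad W=\frac{\Delta\varphi+b(1-\varphi)-\delta^5w^3}{\varphi},\qquad P=b+(1-4\beta(\varphi))W+3\delta^2w^2.$$
For $\delta>0$, choose $\gamma=\delta^{-4}$ and $\varphi^0=\varphi-\delta^3w$. At $\varphi-\varphi^0$, the functions $\rho,\rho',\rho''$ then take the values $\delta^5w^3$, $3\delta^2w^2$, and $6\delta^{-1}w$. Thus $\mathbf u=(u,\varphi)$ is a state for $q$, and $P$ agrees with the potential in Step 1.

Let $\lambda$ be the second radial Neumann eigenvalue of $-\Delta+P$. Let $\zeta$ be its normalized eigenfunction close to $\zeta_0$, and put $I=(\varphi W,\zeta)$. The eigenvalue is simple, so these objects depend smoothly on $(b,s,\delta)$. For $s=\delta=0$ we have $W=b$, $P=(2-4\beta_0)b$, and $\zeta=\zeta_0$. At $(b_0,0,0)$, therefore,
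$$\lambda=I=0,\qquad\partial_b\lambda=2-4\beta_0\ne0,\qquad\partial_bI=0.$$
At the same point, $\beta'(\frac12)=4\beta_0(1-\beta_0)$ gives
$$\partial_s(\varphi W)=-(k^2+b_0)\zeta_0,\qquad\partial_sW=-8\beta_0b_0\zeta_0,\qquad\partial_sP=12\beta_0k^2\zeta_0.$$
Differentiating $\int(P-\lambda)\zeta=0$ yields $\int\partial_s\zeta=12\beta_0$. Hence
$$\partial_sI=-(k^2+b_0)+6\beta_0b_0=(2\beta_0+1)b_0\ne0.$$
The implicit function theorem provides $b(\delta)\to b_0$ and $s(\delta)\to0$ with $\lambda=I=0$. By Step 1, for every small $\delta>0$ there is a smooth $\mathbf z=(z,\zeta)\in\ker\mathcal A$ with $z=0$ on $\Gamma_N$.

As $\delta\to0$, the functions $E$, $\varphi$, $e(u)$, $\zeta$, and $e(z)$ converge uniformly. The limit $E_0$ is a multiple of $r^{-4}$, and the limit of $e(u)$ is a nonzero multiple of $r^2S$. Let $\mathcal A_0$ and $\mathcal Q_0$ denote $\mathcal A$ and (5.1) with the limiting coefficients and without the terms containing $\rho$.

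*Step 3: the state is isolated.* We claim that, for all small $\delta>0$, no control has a state $\tilde{\mathbf u}\ne\mathbf u$ with
$$\|\tilde{\mathbf u}-\mathbf u\|_V+\|\tilde\varphi-\varphi\|_\infty\le\delta^5.\tag{7.2}$$
Suppose such states exist along a sequence $\delta\to0$. Write $\tilde{\mathbf u}-\mathbf u=t_\delta(v_\delta,\psi_\delta)$ with $t_\delta>0$ and $\|(v_\delta,\psi_\delta)\|_V=1$. We may assume $(v_\delta,\psi_\delta)\rightharpoonup(v,\psi)$ in $V$.

Subtract the two state equations and divide by $t_\delta$. The penalty contributes at most $c\delta^2|\psi_\delta|$ pointwise. For $y\in H^1_0(\Omega;\mathbb R^2)$ and $\chi\in H^1\cap L^\infty$, we obtain
$$|\langle\mathcal A_0(v_\delta,\psi_\delta),(y,\chi)\rangle|\le o(1)\|(y,\chi)\|_V+ct_\delta\|\chi\|_\infty,\tag{7.3}$$
where the last term accounts for $t_\delta|e(v_\delta)|^2$. Thus $\mathcal A_0(v,\psi)$ vanishes on $H^1_0\times H^1$.

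Inserting $(0,\psi_\delta)$ into (7.3) and comparing with the limit equation gives $\|\nabla\psi_\delta\|\to\|\nabla\psi\|$. Next insert $(\phi^2(v_\delta-v),0)$, where $\phi$ is a cutoff vanishing near $\Gamma_N$. Together these tests give
$$\psi_\delta\to\psi\text{ in }H^1,\qquad e(v_\delta)\to e(v)\text{ in }L^2(\{1<r<r_1\})\text{ for every }r_1<2.\tag{7.4}$$

Since $z=0$ on $\Gamma_N$, we have $\langle\mathcal R(\tilde{\mathbf u})-\mathcal R(\mathbf u),\mathbf z\rangle=0$. The linear term of the Taylor expansion vanishes, because $\mathcal A^*\mathbf z=\mathcal A\mathbf z=0$. Each cubic elastic term contains a factor $\tilde\varphi-\varphi$, and $\rho''$ has Lipschitz constant $6\gamma$. Hence
$$|\mathcal Q_{\mathbf z}(v_\delta,\psi_\delta)|\le c(1+\gamma)\|\tilde\varphi-\varphi\|_\infty\le c\delta.$$
It follows that
$$\mathcal Q_0(v_\delta,\psi_\delta)+6\delta^{-1}\int_\Omega w\,\zeta\,\psi_\delta^2\to0.$$
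The first term is bounded, and $\zeta\ge c>0$ on the support of $w$. So $\psi=0$ where $w>0$, and $\limsup\mathcal Q_0(v_\delta,\psi_\delta)\le0$. Furthermore,
$$\mathcal Q_0(v_\delta,\psi_\delta)=\mathcal Q_0(v,\psi)+(1-\kappa)\int_\Omega\zeta_0E_0|e(v_\delta-v)|^2+o(1).$$
Using (7.4) and $\zeta_0(2)>0$, we conclude that, for some $c>0$,
$$\mathcal Q_0(v,\psi)+c\limsup_{\delta\to0}\|e(v_\delta-v)\|^2\le0.\tag{7.5}$$

We now identify $(v,\psi)$. It solves a linear elliptic system with analytic coefficients, so it is analytic in $\Omega$ [18]. Hence $\psi\equiv0$, and the system reduces to
$$e(v):S=0,\qquad\operatorname{div}(r^{-4}e(v))=0.$$
The angular component of the second equation gives $\partial_\vartheta e(v)_{\vartheta\vartheta}=0$. The $n$-th Fourier coefficients of the polar components of $v$ therefore satisfy
$$v_r=-\mathrm in\,v_\vartheta\quad(n\ne0),\qquad rv_\vartheta'=(1-n^2)v_\vartheta\quad(n\in\mathbb Z).$$
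The Dirichlet condition leaves only $v=f(r)e_r$, with $(r^{-3}f')'=r^{-5}f$ and $f(1)=0$. Thus $f=\tau(r^{2+\sqrt5}-r^{2-\sqrt5})$ for some $\tau\in\mathbb R$, and
$$r^{-4}|e(v)|^2=\tau^2\Big[\big((\sqrt5+2)r^{\sqrt5-1}+(\sqrt5-2)r^{-\sqrt5-1}\big)^2+\big(r^{\sqrt5-1}-r^{-\sqrt5-1}\big)^2\Big].$$
Both expressions in round brackets are nonnegative and strictly increasing on $[1,2]$. If $\tau\ne0$, then $H=E_0|e(v)|^2$ is strictly increasing in $r$, and $\int\zeta_0=0$ gives
$$\mathcal Q_0(v,0)=(1-\kappa)\int_\Omega\zeta_0\,(H-H(r_0))>0.$$
So (7.5) forces $v=0$ and $e(v_\delta)\to0$. With (7.4) and Korn's inequality, this contradicts $\|(v_\delta,\psi_\delta)\|_V=1$. The claim is proved.

*Step 4: global optimality.* Fix a small $\delta>0$ and set $u_d=u$. Any global minimizer $(q_\alpha,\mathbf u_\alpha)$ satisfies
$$\|u_\alpha-u\|^2+\alpha\|q_\alpha\|_{\Gamma_N}^2\le\alpha\|q\|_{\Gamma_N}^2.$$
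By Lemma 4.6, every sequence $\alpha\to0$ has a subsequence along which $\mathbf u_\alpha$ converges in $V$ to a state with displacement $u$. For fixed $u$ the phase-field equation is strictly monotone, so this state is $\mathbf u$. The phase-fields also converge uniformly, by (4.2), (F2), and the bound on $W(u_\alpha)$ in $L^{p/2}$. Hence $\mathbf u_\alpha$ satisfies (7.2) for all small $\alpha$, and Step 3 gives $(q_\alpha,\mathbf u_\alpha)=(q,\mathbf u)$.

*Step 5: absence of multipliers.* The radial kernel of $-\Delta+P$ is spanned by $\zeta$, and $(\varphi W,\zeta)=0$. So (7.1) is solvable for $t=1$, which yields $\mathbf h\in V$ with $\mathcal A\mathbf h=\mathcal Bq$. A solution of (KKT) would satisfy $\mathcal A^*\bar{\mathbf z}=0$ and $\bar z=-\alpha q$ on $\Gamma_N$. Then
$$0=\langle\mathcal A\mathbf h,\bar{\mathbf z}\rangle=(q,\bar z)_{\Gamma_N}=-\alpha\|q\|^2_{\Gamma_N},$$
which is impossible since $q\neq0$. ∎

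**Remark 7.2.** Step 1 also shows that (CQ) is a strictly weaker condition on a state than injectivity. Take $\varphi^0=1$, a constant $\varphi$, and $W=b(1-\varphi)/\varphi$. The constant $P$ is negative at $\varphi=1/2$ and tends to $b$ as $\varphi\to1$, so it vanishes at some intermediate value. For that value,
$$\langle A_1(v,\psi),(v,\psi)\rangle=\int_\Omega g(\varphi)E\,\Big|e(v)+\frac{g'(\varphi)}{g(\varphi)}\psi\,e(u)\Big|^2+\|\nabla\psi\|^2.$$
The kernel is spanned by $(-g'(\varphi)u/g(\varphi),1)$, whose displacement does not vanish on $\Gamma_N$. Thus (CQ) holds, although $\ker\mathcal A\ne\{0\}$.
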